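\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\sech}{sech}

\title{Quantile regression with heavy tailed inputs beyond the angle:\\
exact rate and horizon of extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression methods for extreme covariates predict from the angle of the input. When the response depends on coordinates that stay moderate while others are extreme, every such predictor can be miscalibrated. We show how to extrapolate the whole conditional distribution instead, on the original scale, without estimating the margins or choosing between asymptotic dependence and independence.

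We first prove that, for large families of heavy tailed laws, the map $\lambda\mapsto\PP(Z\le z^\lambda\mid X=x^\lambda)$ is holomorphic and bounded on a sector $|\arg\lambda|<\pi/(2\kappa)$, uniformly in $(x,z)$. We then solve the minimax problem over the nonparametric class of laws that have this property up to a second order remainder. At a point with return period $n^r$, $r>1$, the optimal error from $n$ observations is $n^{-V(r)+o(1)}$ in every dimension. Here $V>0$ solves an obstacle problem, and has a closed form when the remainder vanishes. Consistency is possible if and only if $\log\|x\|=o\big((\log n)^{1+1/\kappa}\big)$. A support vector regression along the curve $\lambda\mapsto x^\lambda$ attains these bounds, and a version with no tuning parameter is consistent at every polynomial return period.
\end{abstract}

\section{Introduction}

Consider a vector $X$ of $d$ positive heavy tailed measurements and a positive response $Z$. From $n$ independent copies of $(X,Z)$, we wish to estimate a quantile of $Z$ given $X=x$ at a point $x$ far outside the observed cloud. For instance, $x$ may hold the flows at several river gauges during an unprecedented flood, and $Z$ the flow at one more gauge.

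Leroux, Dombry and Sabourin \cite{LDS} treat this problem through regular variation. They regress $Y=Z/\|X\|$ on the angle $\theta(X)=X/\|X\|$ of the largest observations, and so predict $Z$ by a homogeneous function $\|x\|\,h(\theta(x))$. Their study of the Danube reveals a difficulty, which they leave open. A flood often concerns only part of the basin, and the limit law of $Y$ then has an atom at zero. On such days $Z$ is governed by coordinates of $X$ that the limiting angle has erased. A small risk for $Y$ then says nothing about the quantiles of $Z$. Their procedure also requires a marginal standardization whose error is not analyzed.

This raises a basic question. Can the true conditional quantile, which need not be angular, be learned beyond the range of the data when neither the margins nor the type of extremal dependence are known? If so, how accurately, and how far?

\paragraph{Related works}
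Learning from the angles of extremes goes back to \cite{JCS} for classification and \cite{CHS} for least squares; see \cite{EGS} for a review. Bobbia and Stoev \cite{BS} characterize and estimate the best homogeneous predictor of an extreme event. Asymptotic independence is usually handled by other limit theories, namely conditional extremes \cite{HT} and geometric extremes \cite{NW}. The progression method \cite{BE} extrapolates a conditional median under both types of dependence, and rests on an approximation for a scalar covariate. The curves $\lambda\mapsto x^\lambda$ appear in \cite{WT,dV}. In particular, de Valk \cite{dV} estimates probabilities of order $n^{-r}$, with consistency on the logarithmic scale only. To our knowledge, no existing result gives calibrated conditional quantiles for a multivariate covariate across these regimes.

Our analysis belongs to the theory of stable analytic continuation. That continuation from a set is H\"older stable, with an exponent given by harmonic measure, is classical; see \cite{DT,Tr}. Statistical versions appear in \cite{Ib} and, for the prediction of unseen species, in \cite{PW}. We also borrow the discretization of potentials from \cite{ST}, and the idea of superposing equilibrium potentials from \cite{BR}.

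\paragraph{Purpose and contributions}
Our starting point is elementary. Replace $x$ by its coordinatewise power $x^\lambda$. The function $\lambda\mapsto x_1^\lambda+x_2^\lambda$ can vanish only on the imaginary axis, whether $x_1$ and $x_2$ are comparable or of very different sizes. Thus the distinction that separates the limit theories has no effect on the domain of analyticity in $\lambda$. We develop this into three results.

First, Theorem~\ref{thm:examples} shows that conditional distribution functions are bounded and holomorphic in $\lambda$ on a fixed sector, uniformly in $(x,z)$. This holds for a large algebraic class of densities with latent variables, for all asymmetric logistic max-stable laws, and for Gaussian copulas.

Second, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax exponent at every point outside the data cloud, over all laws that have this property up to a polynomially small remainder. They also locate the horizon beyond which no method is consistent. It exceeds every power of $n$.

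Third, Theorem~\ref{thm:universal} gives a single rule, with no tuning parameter, that is uniformly consistent at all polynomial return periods for each of these laws. Its error is smaller than any power of $1/\log n$. This includes the Gaussian copula, for which the usual limit approximation converges only logarithmically \cite{HT}.

Section~\ref{sec:framework} presents the setting, the examples and the algorithm. Section~\ref{sec:stats} states the guarantees. The proofs are in the Appendix.

\section{Framework}\label{sec:framework}

Logarithms, exponentials and powers of vectors act coordinatewise. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the supremum norm, $\R_+=[0,\infty)$ and $L=\log n$.

\subsection{Quantile regression}

Let $F(z\mid x)=\PP(Z\le z\mid X=x)$, assumed continuous in $z$, and fix $\tau\in(0,1)$. We assess a prediction $q$ at $x$ by its \emph{calibration error}
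\[
\err(q,x)=|F(q\mid x)-\tau|.
\]
This loss is invariant under increasing transformations of $Z$. It also controls the usual ones. Suppose that the conditional density of $\log Z$ is at least $c$ within distance one of its $\tau$-quantile. Then a calibration error $e<c$ implies that $q$ is within a factor $\exp(e/c)$ of the true quantile, and that the conditional excess pinball risk of $\log q$ is at most $e^2/c$.

We predict only for $x\in[1,\infty)^d$ and $z\ge1$. Given an estimate $\widehat F$, put
\begin{equation}\label{eq:invert}
\widehat q(x)=\inf\{z\in\mathbb{Q}\cap[1,\infty):\widehat F(z\mid x)\ge\tau\},\qquad\inf\emptyset=\infty .
\end{equation}
The continuity of $F(\cdot\mid x)$ gives
\begin{equation}\label{eq:calib}
\err(\widehat q(x),x)\le\sup_{z\ge1}|\widehat F(z\mid x)-F(z\mid x)|\qquad\text{whenever }F(1\mid x)\le\tau .
\end{equation}

\subsection{The extreme covariate setting}

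The angle can be insufficient even when the distribution is known.

\begin{proposition}[Failure of angular prediction]\label{prop:angle}
Let $(X_1,X_2,Z)$ have density $2(1+x_1)^{-2}(1+x_2+z)^{-3}$ on $(0,\infty)^3$. There is $c=c(\tau)>0$ such that, for every $t\ge1$ and every measurable $h$,
\[
\EE\big[\err\big(\|X\|h(\theta(X)),X\big)\ \big|\ \|X\|\ge t\big]\ge c .
\]
The same is true after the three margins are transformed to unit Pareto.
\end{proposition}

This vector is regularly varying. Given that $\|X\|$ is large, $Z/\|X\|$ converges to a mixture of an atom at zero and a continuous law, which is the pattern reported in \cite[Section 4]{LDS}.

We therefore use a different set of assumptions. The first is the standard condition of geometric extremes \cite{NW}, imposed on $\log X$ without any standardization.

\begin{assumption}[Heavy tailed design]\label{as:design}
The vector $U=\log X$ has a density $p$ such that $\log p(u)=-g(u)+o(|u|)$ as $|u|\to\infty$ in $\R_+^d$. The gauge $g$ is continuous, positively homogeneous of degree one, and positive on $\R_+^d\setminus\{0\}$.
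\end{assumption}

Let $g_-$ and $g_+$ be the minimum and maximum of $g$ on $\{u\in\R_+^d:|u|=1\}$. Define
\[
T(x)=e^{g(\log x)},\qquad r_n(x)=\frac{\log T(x)}{\log n}.
\]
The probability that $X$ is within a constant factor of $x$ is $T(x)^{-1+o(1)}$, so we call $T(x)$ the return period of $x$. The data fill the region $r_n<1$, and extrapolation means $r_n(x)>1$.

Write $G(u,s)=F(e^s\mid e^u)$. For $\kappa>1$, let $\Sigma_\kappa=\{\lambda\in\C\setminus\{0\}:|\arg\lambda|<\pi/(2\kappa)\}$.

\begin{assumption}[Analyticity in the exponent]\label{as:analytic}
There are $\kappa>1$, $A\ge3$, $\rho\in(0,\infty]$ and $G^\circ:\R_+^{d+1}\to\R$ such that, for every $v=(u,s)\in\R_+^{d+1}$:
\begin{enumerate}
\item[(a)] $\lambda\mapsto G^\circ(\lambda v)$ extends from $(0,\infty)$ to a holomorphic function on $\Sigma_\kappa$ bounded by $A$;
\item[(b)] $G^\circ$ is smooth in $u$, with $|\partial_u^{\alpha}G^\circ(v)|\le A^{|\alpha|+1}\alpha!$ for all multi-indices $\alpha$;
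\item[(c)] $|G(v)-G^\circ(v)|\le Ae^{-\rho g(u)}$. For $\rho=\infty$ this means $G=G^\circ$.
\end{enumerate}
\end{assumption}

Condition (c) is a second order condition with remainder $T(x)^{-\rho}$. For finite $\rho$ and large $A$, the conditional law is arbitrary on any given bounded set of covariates. No limit of $G$ at infinity is assumed.

\subsection{Examples}

A function on $(0,\infty)^D$ is \emph{subtraction-free} if it is built from positive constants and the coordinates by finitely many sums, products and real powers. Suppose $(X,Z,W)$ has such a density, where $W\in(0,\infty)^l$ is unobserved and $l\ge0$. Let $f(u,y)$ be the logarithm of the density of $U$ and $(\log Z,\log W)$, so that $y\in\R^{l+1}$. By induction on the formula,
\[
f_\infty(u,y)=\lim_{t\to\infty}f(tu,ty)/t
\]
exists, is continuous and piecewise linear, and differs from $f$ by a bounded function.

\begin{theorem}\label{thm:examples}
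In each of the following cases, Assumptions~\ref{as:design} and~\ref{as:analytic} hold with $\rho=\infty$ and some $\kappa$ and $A$.
\begin{enumerate}
\item[(i)] $(X,Z,W)$ has a subtraction-free density. Either $f_\infty(u,\cdot)$ has finitely many maximizers for every $u\in\R_+^d$, or $f(u,\cdot)$ is concave for every $u\in\R_+^d$.
\item[(ii)] $(X,Z)$ is asymmetric logistic \cite{Ta} with arbitrary Fr\'echet margins. That is, its distribution function is $e^{-\Lambda}$ with
\[
\Lambda(x_1,\dots,x_{d+1})=\sum_{B}\Big(\sum_{i\in B}c_{iB}\,x_i^{-\alpha_i/a_B}\Big)^{a_B},\qquad c_{iB},\alpha_i>0,\quad 0<a_B\le1,
\]
where the nonempty sets $B$ cover $\{1,\dots,d+1\}$.
\item[(iii)] $(X,Z)$ has a nonsingular Gaussian copula and margins $1/(1+x^{-\alpha_i})$, $\alpha_i>0$.
\end{enumerate}
\end{theorem}

The first condition in (i) is preserved by finite mixtures. It holds for the law of Proposition~\ref{prop:angle}. It also holds for $Z=a(X)\xi$, where $\xi$ is an independent log-logistic noise and both $a$ and the density of $X$ are subtraction-free. In (ii), any collection of groups of coordinates may be jointly extreme. In (iii), all pairs are asymptotically independent.

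\subsection{Notations and algorithms}

The map $\zeta(\lambda)=(\lambda^\kappa-1)/(\lambda^\kappa+1)$ sends $\Sigma_\kappa$ conformally onto the unit disc, with $\zeta(1)=0$. Let $\mathcal H_\kappa$ be the Hardy space of functions $H=\sum_{j\ge0}c_j\zeta^j$ with real coefficients and $\|H\|_{\mathcal H_\kappa}^2=\sum c_j^2<\infty$. On $(0,\infty)$ it is the reproducing kernel Hilbert space with kernel
\[
\frac{(1+\lambda^\kappa)(1+\lambda'^\kappa)}{2(\lambda^\kappa+\lambda'^\kappa)} .
\]

\medskip\noindent\textbf{Algorithm 1} (Support vector extrapolation in the exponent).

\smallskip\noindent\textbf{Input:} the sample, a point $x$, a parameter $\kappa$, a compact interval $I\subset(0,\infty)$, and a continuous tolerance $\sigma:I\to(0,\infty)$.

\smallskip\noindent\textbf{Training step:} Tile $\R_+^d$ with cubes of side $1/L$. On each cube and for each $s$, regress the indicators $\un\{\log Z_i\le s\}$ on $U_i$ by least squares. Use the observations in that cube and polynomials of degree at most $\lceil L\rceil$ in each variable. Call the fit $\widetilde G(u,s)$, and set it to zero if it is not unique.

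\smallskip\noindent\textbf{Prediction step:} For $z\ge1$ and $v=(\log x,\log z)$, let $\widehat H$ solve
\[
\min\|H\|_{\mathcal H_\kappa}\quad\text{subject to}\quad|H(\lambda)-\widetilde G(\lambda v)|\le\sigma(\lambda)\ \text{ for all }\lambda\in I\cap\mathbb{Q},
\]
with $\widehat H=0$ if the problem is infeasible. Output $\widehat F(z\mid x)=\widehat H(1)$ and the quantile \eqref{eq:invert}.

\medskip
The prediction step is a hard-margin support vector regression in one variable. Its solution is unique, and is the limit of the solutions with finitely many constraints.

\section{Statistical guarantees}\label{sec:stats}

Fix a law of $X$ satisfying Assumption~\ref{as:design}, and fix $\kappa$, $A$ and $\rho$. Let $\mathcal P$ be the set of laws of $(X,Z)$ with this design that satisfy Assumption~\ref{as:analytic}. Constants, and the meaning of ``$n$ large'', may depend on $\mathcal P$, $\tau$ and $\varepsilon$, but not on $x$.

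\subsection{The exponent}

About $n^{1-r}$ observations lie near a point with return period $n^r$, $r<1$, and the remainder there is of order $n^{-\rho r}$. So $G^\circ$ can be measured at that point with accuracy about $n^{-\varphi(r)}$, where
\[
\varphi(r)=\min\Big\{\rho r,\frac{(1-r)_+}{2}\Big\}.
\]
For $\rho=\infty$ we read $\varphi(r)=(1-r)_+/2$. Define, for $\lambda\in\Sigma_\kappa$,
\begin{equation}\label{eq:V}
V(\lambda)=\inf\big\{w(\lambda):\ w\ge0\text{ is superharmonic on }\Sigma_\kappa\text{ and }w\ge\varphi\text{ on }(0,1)\big\}.
\end{equation}
This function depends only on $\kappa$ and $\rho$. It is at most $\max\varphi=\rho/(1+2\rho)$, the classical exponent for tail index estimation \cite{HW}.

\begin{proposition}\label{prop:V}
On $(1,\infty)$, $V$ is continuous and decreasing, and $cr^{-\kappa}\le V(r)\le Cr^{-\kappa}$ for some $c,C>0$. If $\rho=\infty$, then for $r>1$,
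\[
V(r)=\frac1\pi\int_0^1\arcsin\Big(\Big(\frac{b_\kappa t}{r}\Big)^{\kappa}\Big)\ud t,\qquad\text{where}\quad b_\kappa=\frac2\pi\int_0^1\arccos(t^\kappa)\ud t .
\]
\end{proposition}

\subsection{Minimax rate and horizon}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. At a point $x$ with $r=r_n(x)$, run Algorithm 1 with $I=[\delta/r,(1-\delta)/r]$ and $\sigma(\lambda)=n^{\delta-\varphi(\lambda r)}$. Then for $n$ large and every $P\in\mathcal P$, with probability at least $1-1/n$,
\[
\sup_{z\ge1}|\widehat F(z\mid x)-F(z\mid x)|\le4A\,n^{-(1-\varepsilon)V(r_n(x))}
\]
simultaneously for all $x\in[1,\infty)^d$ with $r_n(x)>1$.
\end{theorem}

The bound covers every direction, including those that are atypical given that $\|X\|$ is large. By \eqref{eq:calib}, it applies to all quantile levels $\tau\ge F(1\mid x)$ at once.

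No estimator improves the exponent, even at a single point and a single level, and even if it knows the law of $X$. To state this, let
\[
\mathcal M_n(x)=\inf_{\widehat q}\ \sup_{P\in\mathcal P:\ F(1\mid x)\le\tau}\EE\,\err(\widehat q,x),
\]
where the infimum is over all measurable functions of the sample.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\varepsilon>0$ there is $c>0$ such that, for $n$ large and all $x\in[1,\infty)^d$ with $r_n(x)>1$,
\[
\mathcal M_n(x)\ge c\,n^{-(1+\varepsilon)V(r_n(x))}.
\]
\end{theorem}

Both bounds are uniform as $r_n(x)\to\infty$. Moreover $V(r_n(x))\log n$ is of order $(\log n)^{1+\kappa}/(\log\|x\|)^\kappa$, by Proposition~\ref{prop:V}. This gives the main result.

\begin{corollary}[Exact rate and horizon]\label{cor:main}
Let $x_n\in[1,\infty)^d$ satisfy $r_n(x_n)>1$.
\begin{enumerate}
\item If $r_n(x_n)\to r\in(1,\infty)$, then $\mathcal M_n(x_n)=n^{-V(r)+o(1)}$.
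\item $\mathcal M_n(x_n)\to0$ if and only if $\log\|x_n\|=o\big((\log n)^{1+1/\kappa}\big)$.
\end{enumerate}
\end{corollary}

\subsection{A rule without tuning parameters}

The rule of Theorem~\ref{thm:upper} uses $g$, $\kappa$ and $\rho$. None of them is needed for consistency at polynomial return periods.

\begin{theorem}\label{thm:universal}
Let $j=\max\{2,\lceil\log\log\log n\rceil\}$. At a point $x$, put $y_0=L/(2j|\log x|)$. Run Algorithm 1 with $j$ in place of $\kappa$, with $I=[y_0,2y_0]$ and $\sigma=n^{-1/j^2}$. Consider any law satisfying Assumptions~\ref{as:design} and~\ref{as:analytic}, any $R>1$ and any $\varepsilon>0$. For $n$ large, with probability at least $1-1/n$,
\[
\sup_{x\in[1,\infty)^d:\ n<T(x)\le n^R}\ \sup_{z\ge1}\ |\widehat F(z\mid x)-F(z\mid x)|\le\exp\big(-(\log n)^{1-\varepsilon}\big).
\]
\end{theorem}

In particular, one rule extrapolates the conditional quantiles of all the laws in Theorem~\ref{thm:examples}. These include the law on which every angular predictor fails.

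\begin{remark}[Scope]
Our assumptions neither imply nor follow from those of \cite{LDS}, where the angular quantile need only be continuous. Assumption~\ref{as:design} excludes H\"usler--Reiss designs, whose gauge is infinite off the diagonal. The exponents are small: for $\kappa=2$ and $\rho=\infty$ one has $b_\kappa\approx0.76$ and $V(1^+)\approx0.06$. By Theorem~\ref{thm:lower}, this is a feature of the problem and not of the algorithm. We do not know whether the exact exponent can be attained when $\kappa$ and $\rho$ are unknown.
\end{remark}

\appendix
\section{Proofs of the results in Section~\ref{sec:framework}}

\subsection{Proof of Proposition~\ref{prop:angle}}

Here $F(z\mid x)=1-(1+z/(1+x_2))^{-2}$ for $z>0$. The error of $q(x)=\|x\|h(\theta(x))$ is therefore a function of the ratio $q(x)/(1+x_2)$. This function is bounded away from zero outside any neighborhood of $(1-\tau)^{-1/2}-1$.

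Let $B=[t,2t]\times[1,2]$. For $x\in B$, replacing $x$ by $2x$ multiplies the ratio by $2(1+x_2)/(1+2x_2)\ge6/5$. Hence $\err(q(x),x)+\err(q(2x),2x)\ge c(\tau)$ on $B$. The set $B$ has area $t$, the density of $X$ is at least $1/(625t^2)$ on $B\cup2B$, and $\PP(\|X\|\ge t)\le2/t$. Integrating over $B$ proves the claim.

With unit Pareto margins the relevant ratio is $(q(x)-1)/x_2$. Doubling $x\in B$ increases it by $1/(2x_2)\ge1/4$, and the argument is the same.\qed

\subsection{Proof of Theorem~\ref{thm:examples}}

Let $E$ be $\R^D$ or $\R_+^D$, and let $\mathbb D_\epsilon=\{(\lambda,h)\in\C\times\C^D:|\lambda-1|<\epsilon,\ \|h\|<\epsilon\}$. Call $f:\R^D\to\R$ \emph{regular} on $E$ if there are $\epsilon\in(0,1)$ and $C$ such that, for every $v\in E$, the map $(\lambda,h)\mapsto f(\lambda v+h)$ extends from the real points of $\mathbb D_\epsilon$ to a holomorphic function bounded by $C$. Call $f$ \emph{tame} on $E$ if the same holds for the defect
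\[
f(\lambda v+h)-\lambda f(v).
\]
The defect vanishes at $(1,0)$. By the Schwarz lemma, it can be made as small as we wish, uniformly in $v$, by decreasing $\epsilon$.

If $G$ is regular on $\R_+^{d+1}$, then Assumption~\ref{as:analytic} holds with $G^\circ=G$. Indeed, (b) follows from Cauchy's estimates. For (a), regularity at $\lambda_0v$ extends $\lambda\mapsto G(\lambda v)$ to the disc $|\lambda-\lambda_0|<\epsilon\lambda_0$, for each $\lambda_0>0$. These extensions agree on overlaps, and the discs cover the sector $|\arg\lambda|<\arcsin\epsilon$.

We use the following inequality, valid for $\psi\ge0$ and complex $\lambda,a$ with $|\lambda-1|\le1/4$ and $|a|\le1$:
\begin{equation}\label{eq:key}
|e^{-\lambda\psi+a}-e^{-\psi}|\le\big(2|a|+|\lambda-1|\psi\big)e^{-3\psi/4}\le2\big(|a|+|\lambda-1|\big)e^{-\psi/2}.
\end{equation}

\begin{lemma}\label{lem:tame}
Tame functions form a vector space containing the affine functions and the regular functions. If $f$ is tame and bounded above on $E$, then $e^f$ is regular. If $f_1,f_2$ are tame, so is $\log(e^{f_1}+e^{f_2})$. Consequently $\log S(e^v)$ is tame on $\R^D$ for every subtraction-free $S$.
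\end{lemma}

\begin{proof}
The first claim is immediate. The second follows from $|e^{\lambda f(v)}|=e^{f(v)\operatorname{Re}\lambda}$. For the third, put $\psi_i=\max(f_1(v),f_2(v))-f_i(v)$, and let $a_i(\lambda,h)$ be the defect of $f_i$. The defect of $\log(e^{f_1}+e^{f_2})$ is
\[
\log\sum_i e^{-\lambda\psi_i+a_i}-\lambda\log\sum_ie^{-\psi_i}.
\]
The second sum lies in $[1,2]$. For small $\epsilon$ the first sum is within $1/2$ of it, by \eqref{eq:key}. So the defect is holomorphic and bounded. The last claim follows by induction on the formula.
\end{proof}

\paragraph{Case (i).}
Since $f_\infty$ is Lipschitz and $e^{f}$ is integrable, $f_\infty$ is negative off the origin; otherwise a tube around some ray would have infinite mass. Thus $f_\infty\le-c|\cdot|$. The function $g(u)=-\max_yf_\infty(u,y)$ is then Lipschitz, homogeneous, piecewise linear, and positive off the origin. The Lipschitz property and the bound $f_\infty\le-c|\cdot|$ give
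\[
ce^{-g(u)}\le p(u)\le C(1+|u|)^{l+1}e^{-g(u)},
\]
which proves Assumption~\ref{as:design}.

Put $\psi(u,y)=\max_{y'}f(u,y')-f(u,y)$. We claim that
\begin{equation}\label{eq:doubling}
\int e^{-\psi(u,y)/2}\ud y\le C\int e^{-\psi(u,y)}\ud y\qquad\text{for all }u\in\R_+^d .
\end{equation}
In the concave case, let $y^*$ maximize $f(u,\cdot)$. Then $\psi(u,(y+y^*)/2)\le\psi(u,y)/2$, and \eqref{eq:doubling} holds with $C=2^{l+1}$.

In the other case, $\psi$ is within a constant of $\psi_\infty=-g-f_\infty\ge0$. Cover $\R_+^d\times\R^{l+1}$ by finitely many polyhedral cones on which $\psi_\infty$ is linear. Consider one of them, with generators $e_i$, and let $\mathcal C_0$ be the cone generated by those $e_i$ for which $\psi_\infty(e_i)=0$. Dropping the other generators from a representation $(u,y)=\sum c_ie_i$, $c_i\ge0$, shows that $(u,y)$ is within $C\psi_\infty(u,y)$ of $\mathcal C_0$.

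The fibers of $\mathcal C_0$ over $u$ are convex, and finite by hypothesis. So the projection $(u,y)\mapsto u$ is injective on $\mathcal C_0$, hence on its span. Thus $\mathcal C_0$ lies in the graph of a linear map. We obtain finitely many linear maps $M_i$ with $\psi_\infty(u,y)\ge c\min_i|y-M_iu|$. The left side of \eqref{eq:doubling} is therefore bounded. The right side is bounded below because $\psi_\infty$ is Lipschitz. This proves \eqref{eq:doubling}.

Write $y_1$ for the coordinate of $y$ corresponding to $\log Z$, and let $v=(u,s)$. For real $(\lambda,h)$, an affine change of variable in $y$ gives
\[
G(\lambda v+h)=\frac{\int_{y_1\le s}e^{-\lambda\psi(u,y)+a(y)}\ud y}{\int e^{-\lambda\psi(u,y)+a(y)}\ud y},\qquad a(y)=f\big(\lambda(u,y)+(h,0)\big)-\lambda f(u,y).
\]
By Lemma~\ref{lem:tame}, $a(y)$ is holomorphic in $(\lambda,h)\in\mathbb D_\epsilon$ and uniformly small. So both integrals are holomorphic. Let $N=\int e^{-\psi(u,y)}\ud y$. By \eqref{eq:key} and \eqref{eq:doubling}, for an $\epsilon$ independent of $v$, each integral is within $N/2$ of its value at $(1,0)$. The denominator is then at least $N/2$ in modulus, and the numerator at most $3N/2$. Hence $G$ is regular.

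\paragraph{Case (ii).}
For nonempty $J\subset\{1,\dots,d\}$, direct differentiation shows that $-\partial_J\Lambda$ is zero or subtraction-free, because $a_B\le1$. Hence
\[
\partial_1\cdots\partial_d\,e^{-\Lambda}=e^{-\Lambda}S,\qquad S=\sum_{\Pi}\prod_{J\in\Pi}(-\partial_J\Lambda),
\]
where $\Pi$ ranges over the partitions of $\{1,\dots,d\}$, and $S$ is subtraction-free. Define $S_0$ in the same way from $\Lambda_0(x)=\Lambda(x,\infty)$. Then, in logarithmic coordinates,
\[
\log G=\log S-\log S_0-\Lambda+\Lambda_0 .
\]
The functions $\Lambda$ and $\Lambda_0$ are subtraction-free and bounded when all coordinates are at least one. By Lemma~\ref{lem:tame} they are regular on $\R_+^{d+1}$, so $\log G$ is tame there. Since $\log G\le0$, the function $G$ is regular.

Finally, $\log p(u)=\log S_0(e^u)+\sum u_i+O(1)$ on $\R_+^d$. This equals $-g(u)+O(1)$ for a piecewise linear $g$, which is positive off the origin as in case (i).

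\paragraph{Case (iii).}
Let $\Phi$ be the standard normal distribution function and $\chi_i(t)=\Phi^{-1}(1/(1+e^{-\alpha_it}))$. Then $G(v)=\Phi(\sum_i\beta_i\chi_i(v_i))$ for some real $\beta_i$. The value $y=\chi_i(t)$ solves
\[
-\log(1-\Phi(y))=\log(1+e^{\alpha_it}).
\]
For large $|y|$ with $|\arg y|\le\pi/4$, the left side is holomorphic and equals $y^2/2+O(\log|y|)$, by the asymptotics of Mills' ratio. For large $|t|$ with $|\arg t|\le\pi/4$, the right side is holomorphic and equals $\alpha_it+O(1)$. On the circle $|y-\sqrt{2\alpha_it}|=1$ we have $|y^2/2-\alpha_it|\ge c|t|^{1/2}$. By Rouch\'e's theorem the equation has exactly one root inside this circle. The root is holomorphic in $t$ and real for real $t$. So $\chi_i$ extends to these $t$, with $\chi_i(t)=\sqrt{2\alpha_it}+O(1)$.

Since $\chi_i$ is also real analytic on $\R$, it follows that $\chi_i(\lambda t+h)=\sqrt\lambda\,\chi_i(t)+O(1)$ on a fixed polydisc, uniformly in $t\ge0$. Hence $G(\lambda v+h)=\Phi(\sqrt\lambda\,a+O(1))$ with $a$ real. The entire function $\Phi$ is bounded on $\{|\operatorname{Im}y|\le C+|\operatorname{Re}y|/2\}$, as one sees by integrating $\Phi'$ vertically. So $G$ is regular.

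The same expansion of $\chi_i$ gives Assumption~\ref{as:design} with $g(u)=\xi^\top\Omega\xi$. Here $\xi_i=\sqrt{\alpha_iu_i}$, and $\Omega$ is the inverse of the correlation matrix in the copula of $X$.\qed

\section{Proofs of the results in Section~\ref{sec:stats}}

\subsection{Proof of Proposition~\ref{prop:V}}

The Green function of $\Sigma_\kappa$ with pole $y>0$, and the potential of a measure $\mu$ on $(0,\infty)$, are
\[
k(\lambda,y)=\log\Big|\frac{\lambda^\kappa+y^\kappa}{\lambda^\kappa-y^\kappa}\Big|,\qquad K\mu(\lambda)=\int k(\lambda,y)\,\mu(\mathrm dy).
\]
For $r>0$, $k(r,y)$ is a decreasing function of $|\log(r/y)|$, and $k(r,y)\ge2(y/r)^\kappa$ if $y<r$. Also $\int_0^\infty k(r,y)\ud y/y=\pi^2/(2\kappa)$.

Let $w_0$ be the potential of the measure $\mathrm dy/y$ on $(0,1)$. On the positive axis, $w_0(r)=\int_0^{1/r}k(1,y)\ud y/y$. This function is positive, decreasing, and at most $Cr^{-\kappa}$.

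\begin{lemma}\label{lem:mu}
There is a nonzero measure $\mu$ on $(0,1]$ such that $K\mu\le1/2$ on $\Sigma_\kappa$, $K\mu\ge\varphi$ almost everywhere on $(0,\infty)$, and $K\mu=V$ on $(1,\infty)$.
\end{lemma}

\begin{proof}
We use three standard facts \cite{AG}.
\begin{itemize}
\item The infimum of a family of nonnegative superharmonic functions equals its lower semicontinuous regularization outside a polar set, and this regularization is superharmonic.
\item The infimum is harmonic on any open set where the family is stable under minima and Poisson modifications.
\item A nonnegative superharmonic function dominated by a potential is the potential of its Riesz measure.
\end{itemize}
By \eqref{eq:V}, $V\le\min(1/2,Cw_0)$. By the second fact, $V$ is harmonic on $\Sigma_\kappa\setminus(0,1]$. Its regularization is therefore $K\mu$ for a measure $\mu$ on $(0,1]$. Polar subsets of the line are Lebesgue null, so $K\mu\ge\varphi$ almost everywhere. In particular $\mu\ne0$.
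\end{proof}

The first sentence of the proposition follows from Lemma~\ref{lem:mu}, the bound $k(r,y)\ge2(y/r)^\kappa$, and $V\le Cw_0$.

Now let $\rho=\infty$ and $b=b_\kappa\in(0,1)$. Let $\omega$ be the harmonic measure of the slit $(0,1]$ in $\Sigma_\kappa$, extended by $1$ on the slit. It is continuous and superharmonic on $\Sigma_\kappa$. The map $\lambda\mapsto\sqrt{\lambda^{2\kappa}-1}$ sends $\Sigma_\kappa\setminus(0,1]$ onto the right half-plane, and the two sides of the slit onto $(-i,i)$. Hence $\omega(r)=\frac2\pi\arcsin(r^{-\kappa})$ for $r\ge1$. Put
\[
w^*(\lambda)=\frac12\int_0^1\omega\Big(\frac{\lambda}{bt}\Big)\ud t .
\]
This function is continuous, nonnegative and superharmonic. For $r>0$,
\[
1-2w^*(r)=\frac2\pi\int_0^{\min(1,r/b)}\arccos\big((bt/r)^\kappa\big)\ud t\le r,
\]
with equality if $r\le b$. So $w^*\ge\varphi$, and $V\le w^*$.

Conversely, $w^*$ is bounded, harmonic off $(0,b]$, equal to $\varphi$ on $(0,b]$, and tends to zero on $\partial\Sigma_\kappa\setminus\{0\}$. The maximum principle, with the two exceptional boundary points $0$ and $\infty$, gives $w^*\le w$ for every competitor $w$ in \eqref{eq:V}. Thus $V=w^*$.\qed

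\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:universal}}

The first lemma controls the training step. Its treatment of the Gram matrix follows \cite{CDL}.

\begin{lemma}\label{lem:pilot}
Fix $\delta\in(0,1/2)$. For $n$ large and every $P\in\mathcal P$, with probability at least $1-1/n$,
\[
|\widetilde G(u,s)-G^\circ(u,s)|\le e^{\delta g(u)}\,n^{-\varphi(g(u)/L)}
\]
for all $s\ge0$ and all $u\in\R_+^d$ with $\sqrt L\le g(u)\le(1-\delta)L$.
\end{lemma}

\begin{proof}
Consider a cube $Q$ that meets this region. Let $g_Q$ be the value of $g$ at a point of the intersection, and put $N=ne^{-g_Q}\ge n^\delta$. We write $\lesssim$ for an inequality up to a factor $e^{o(g_Q)}$, uniformly in $Q$ and $P$. Such a factor absorbs powers of $L$, because $g_Q\ge\sqrt L$. On $Q$, both $g$ and $-\log p$ equal $g_Q(1+o(1))$.

Let $m=\lceil L\rceil$ and $M=(m+1)^d$. Let $\phi(u)\in\R^M$ be the tensor Legendre basis, orthonormal for the uniform law on $Q$. Then $\|\phi(u)\|_2\le M$ on $Q$. Put $\Gamma=\sum_{U_i\in Q}\phi(U_i)\phi(U_i)^\top$. The least eigenvalue $\gamma$ of $\EE\Gamma$ is at least $nL^{-d}\inf_Qp\gtrsim N$. The matrix Chernoff inequality \cite{Tro} states that
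\[
\PP\big(\lambda_{\min}(\Gamma)\le\gamma/2\big)\le Me^{-\gamma/(8M^2)}.
\]
Combine it with the scalar Chernoff bound. With probability at least $1-n^{-2}$, we have $\lambda_{\min}(\Gamma)\gtrsim N$, and the number of observations in $Q$ is $\lesssim N$.

On this event, for $u\in Q$,
\[
\widetilde G(u,s)=\sum_{U_i\in Q}W_i(u)\un\{\log Z_i\le s\},\qquad W_i(u)=\phi(u)^\top\Gamma^{-1}\phi(U_i).
\]
The weights reproduce polynomials. They satisfy $\sum W_i(u)^2=\phi(u)^\top\Gamma^{-1}\phi(u)\lesssim1/N$, and so $\sum|W_i(u)|\lesssim1$.

\emph{Bias.} By (b), $G^\circ(\cdot,s)$ is within $A(Ad/L)^m\le n^{-2}$ of its Taylor polynomial of degree $m-1$ on $Q$. Together with (c), this gives
\[
\Big|\sum W_i(u)G(U_i,s)-G^\circ(u,s)\Big|\lesssim n^{-2}+e^{-\rho g_Q}.
\]

\emph{Noise.} Condition on the covariates and put $\xi_i(s)=\un\{\log Z_i\le s\}-G(U_i,s)$. Each coordinate of $\sum_i\Gamma^{-1/2}\phi(U_i)\xi_i(s)$ has the form $\sum a_i\xi_i(s)$ with $\sum a_i^2=1$. Symmetrization, followed by Doob's inequality along the order of the $Z_i$, gives $\EE\sup_s|\sum a_i\xi_i(s)|\le4$. By the bounded differences inequality, this supremum exceeds $4+\sqrt{2L}$ with probability at most $n^{-4}$. Outside these $M$ events, the Cauchy--Schwarz inequality gives $|\sum W_i(u)\xi_i(s)|\lesssim N^{-1/2}$ for all $u\in Q$ and all $s$.

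Finally, $\max(e^{-\rho g_Q},N^{-1/2})=n^{-\varphi(g_Q/L)}$, and there are $O(L^{2d})$ cubes. A union bound concludes.
\end{proof}

The second lemma controls the prediction step.

\begin{lemma}\label{lem:svm}
Run the prediction step at $v$ with a parameter $\kappa'\ge\kappa$. Suppose that $|\widetilde G(\lambda v)-G^\circ(\lambda v)|\le\sigma(\lambda)$ on $I$. Then either $\widehat H(1)=G^\circ(v)$, or there is a superharmonic function $w\ge0$ on $\Sigma_{\kappa'}$ such that
\[
w\ge\log(1/\sigma)\ \text{ on }I,\qquad|\widehat H(1)-G^\circ(v)|\le3Ae^{-w(1)}.
\]
\end{lemma}

\begin{proof}
By (a), the function $H^\circ(\lambda)=G^\circ(\lambda v)$ has Hardy norm at most $A$, and it is feasible. So $\Delta=\widehat H-H^\circ$ has norm at most $2A$. By continuity, $|\Delta|\le2\sigma$ on all of $I$.

Suppose $\Delta\not\equiv0$. Let $O$ be the outer function with boundary modulus $\max(1,|\Delta|/(2A))$. Then $|O|\ge1$ and $|\Delta|\le2A|O|$ on the sector. Since $\lambda=1$ corresponds to the center of the disc, $|O(1)|$ is at most the Hardy norm of $O$, hence at most $\sqrt2$. The function $w=-\log|\Delta/(2AO)|$ has the required properties.
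\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:pilot}, with $n$ so large that $\delta L\ge\sqrt L$. Fix $x$ with $r=r_n(x)>1$, and $z\ge1$. Since $g(\lambda\log x)=\lambda rL$, Lemma~\ref{lem:svm} applies. We may assume that its second alternative holds.

The function $w_1(\lambda)=w(\lambda/r)/L$ is nonnegative and superharmonic, with $w_1\ge\varphi-\delta$ on $[\delta,1-\delta]$. The same inequality holds on $(1-\delta,1)$, where $\varphi\le\delta$. As $w_0$ is decreasing and $\varphi\le1$, the function
\[
w_1(\lambda)+\frac{\delta w_0(\lambda)+w_0(\lambda/\delta)}{w_0(1)}
\]
dominates $\varphi$ on $(0,1)$. It is thus a competitor in \eqref{eq:V}. Evaluate it at $r$ and use Proposition~\ref{prop:V}:
\[
w(1)/L=w_1(r)\ge V(r)-C(\delta+\delta^\kappa)r^{-\kappa}\ge(1-\varepsilon)V(r),
\]
provided $\delta$ is small, independently of $r$. Hence $|\widehat H(1)-G^\circ(v)|\le3An^{-(1-\varepsilon)V(r)}$. It remains to add $|G(v)-G^\circ(v)|\le An^{-\rho r}\le An^{-V(r)}$.
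\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Apply Lemma~\ref{lem:pilot} with $\delta=\min(\rho/2,1/4)$. Let $u=\log x$ with $L<g(u)\le RL$. For $\lambda\in I$ we have $g_-L/(2j)\le g(\lambda u)\le g_+L/j$. For $n$ large the training error at $\lambda v$ is therefore at most
\[
\max\big(e^{-\rho g(\lambda u)/2},\ e^{3g(\lambda u)/4}n^{-1/2}\big)\le n^{-1/j^2}.
\]
Also $j\ge\kappa$ and $g_-/(2Rj)\le y_0<1/2$. So Lemma~\ref{lem:svm} applies, with $w\ge L/j^2$ on $I$.

Let $w_2$ be the potential in $\Sigma_j$ of the measure $\mathrm dy/y$ on $I$. It is continuous, harmonic off $I$, vanishes at the boundary, and is at most $\pi^2/(2j)$ on $I$. Moreover $w_2(1)\ge\int_I2y^{j-1}\ud y\ge2y_0^j/j$. By the maximum principle,
\[
w(1)\ge\frac{2L}{\pi^2j}\,w_2(1)\ge\frac{4L}{\pi^2j^2}\Big(\frac{g_-}{2Rj}\Big)^j=L^{1-o(1)},
\]
because $j\log j=o(\log L)$. The total error is at most $3Ae^{-w(1)}+An^{-\rho}$.
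\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We build two laws that the sample cannot distinguish and whose quantiles at $x$ differ. Put $R_0=1+2g_+/g_-$, and note that $\varphi$ is Lipschitz on $\R_+$.

\paragraph{Step 1: a smoothed measure.}
We construct $\beta>0$ and a measure $\nu$ on $(0,1]$ such that
\begin{equation}\label{eq:nu}
K\nu\ge\varphi+3\beta\ \text{ on }(0,R_0],\qquad K\nu\le(1+\varepsilon)V\ \text{ on }(1,\infty).
\end{equation}
The density of $\nu$ with respect to $\mathrm dy/y$ will be bounded above and below by positive constants.

Take $\mu$ from Lemma~\ref{lem:mu}. Let $\mu_\delta$ be the average of its images under $y\mapsto e^{-t}y$, for $t\in[0,\delta]$. Then $K\mu_\delta(r)=\delta^{-1}\int_0^\delta K\mu(e^tr)\ud t$. So $K\mu_\delta\ge\varphi-C\delta$ on $(0,\infty)$, and $K\mu_\delta\le V$ on $(1,\infty)$. The density of $\mu_\delta$ with respect to $\mathrm dy/y$ is $\mu([y,e^\delta y])/\delta$. It is bounded, since $k(1,e^\delta)\,\mu([y,e^\delta y])\le K\mu(y)\le1/2$.

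Choose $c_1>0$ with $c_1w_0\le\varepsilon V$ on $(1,\infty)$, and put $\beta=c_1w_0(R_0)/4$. Take $\delta$ with $C\delta\le\beta$. Then $\nu=\mu_\delta+c_1\un_{(0,1]}\,\mathrm dy/y$ satisfies \eqref{eq:nu}.

\paragraph{Step 2: a Blaschke product.}
Define $1=y_0>y_1>\cdots$ by $\nu([y_i,y_{i-1}])=1/L$. The $y_i$ decrease at a geometric rate, so
\[
B(\lambda)=\prod_{i\ge1}\frac{\lambda^\kappa-y_i^\kappa}{\lambda^\kappa+y_i^\kappa}
\]
is holomorphic on $\Sigma_\kappa$, bounded by one, and real on the positive axis. For $r>1$, the function $k(r,\cdot)$ increases on $(0,1]$. Hence $\sum_ik(r,y_i)\le L\,K\nu(r)$, and
\begin{equation}\label{eq:Blow}
B(r)\ge n^{-(1+\varepsilon)V(r)}\qquad\text{for }r>1 .
\end{equation}

Now let $y>0$ be different from all $y_i$. Set aside the first cell $[y_1,y_0]$ and the cell containing $y$, if there is one. On each remaining cell, $k(y,\cdot)$ is at most its value at the endpoint nearest to $y$. These endpoints are distinct zeros of $B$.

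On a cell that was set aside, $L\nu$ is a probability measure with density at most $CL$ with respect to $\mathrm dy'/y'$. Splitting the integral at $|\log(y'/y)|=1/L$ shows that this cell contributes at most $C\log L$ to $L\,K\nu(y)$. Therefore $-\log|B(y)|\ge L\,K\nu(y)-C\log L$. By \eqref{eq:nu} and continuity, for $n$ large,
\begin{equation}\label{eq:Bup}
|B(y)|\le n^{-\varphi(y)-2\beta}\qquad\text{for }0<y\le R_0 .
\end{equation}

\paragraph{Step 3: localization around a ray.}
Let $u^*=\log x$, $r=r_n(x)$ and $e=u^*/g(u^*)$. Define the linear maps
\[
\ell(u)=\frac{u_1+\dots+u_d}{|e|},\qquad\varpi(u)=u-\ell(u)e .
\]
Then $\ell(u^*)=rL$ and $\varpi(u^*)=0$. Put $a=2dg_+/\sin(\pi/(2\kappa))$. For an integer $J$ and a constant $c_0>0$ chosen below, let
\[
D(u)=c_0\,B\Big(\frac{a+\ell(u)}{L}\Big)\prod_{i=1}^d\sech^J\Big(\frac{\varpi_i(u)}{d+1}\Big).
\]

For $u\in\R_+^d$, the vectors $u$ and $\ell(u)e$ have the same norm, and $g(\ell(u)e)=\ell(u)$. The gauge is uniformly continuous on the simplex. So for each $\beta'>0$ there is $C'$, independent of $e$, such that
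\[
|g(u)-\ell(u)|\le\beta'|u|+C'|\varpi(u)| .
\]
Suppose $g(u)\le2L$, and put $y=(a+\ell(u))/L$. With $\beta'$ small and $n$ large, we get $y\le R_0$ and
\[
L\,|\varphi(y)-\varphi(g(u)/L)|\le\beta L+C''|\varpi(u)| .
\]
Take $J\ge(d+1)C''$ and $c_0\le2^{-dJ}$. Since $\sech t\le2e^{-|t|}$, inequality \eqref{eq:Bup} yields
\begin{equation}\label{eq:D}
|D(u)|\le n^{-\varphi(g(u)/L)-\beta}\qquad\text{whenever }g(u)\le2L .
\end{equation}

Next consider complex arguments $\lambda u$ with $\lambda\in\Sigma_\kappa$, and $u+h$ with $\|h\|\le1$, where $u\in\R_+^d$. In both cases the argument of $B$ stays in $\Sigma_\kappa$; in the second case this is due to the choice of $a$. The argument $t$ of each hyperbolic secant satisfies $|\operatorname{Im}t|\le|\operatorname{Re}t|\tan(\pi/(2\kappa))$ in the first case, and $|\operatorname{Im}t|\le1$ in the second. On these sets, $|\cosh t|^2=\sinh^2(\operatorname{Re}t)+\cos^2(\operatorname{Im}t)$ is bounded below. After decreasing $c_0$, independently of $n$ and $x$, both extensions of $D$ are holomorphic and bounded by $1/2$.

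\paragraph{Step 4: two laws.}
Let $G_0(s)=1-e^{-s}$ for $s\ge0$. Let $r_0=1/(1+2\rho)$, which is zero if $\rho=\infty$. Under $P_0$, let $\log Z$ be independent of $X$ with distribution function $G_0$. Under $P_1$, let its conditional distribution function be
\[
G_1(u,s)=G_0(s)+\bar D(u)\,G_0(s)(1-G_0(s)),\qquad\bar D(u)=D(u)\,\un\{u\in\R_+^d,\ g(u)\ge r_0L\}.
\]
The likelihood ratio is $1+\bar D(1-2G_0)\ge1/2$, so this defines a law. Under both laws $F(1\mid x)=0$.

Clearly $P_0\in\mathcal P$. For $P_1$, take $G^\circ=G_0+DG_0(1-G_0)$. Condition (a) holds with the bound $3$, and (b) follows from Cauchy's estimates. The remainder vanishes unless $g(u)<r_0L$. In that case it is at most $e^{-\rho g(u)}$, by \eqref{eq:D}. So $P_1\in\mathcal P$.

The Kullback--Leibler divergence between the two $n$-samples is at most $n\EE\bar D(U)^2$. We have $2\varphi(y)\ge1-y$ for $y\ge r_0$. Hence \eqref{eq:D} and Assumption~\ref{as:design} give
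\[
n\EE\bar D(U)^2\le n^{-2\beta}\int_{g\le2L}e^{g}p+n\int_{g>2L}p\le n^{-2\beta+o(1)}+n^{-1+o(1)},
\]
where the integrals are over subsets of $\R_+^d$. For $n$ large the total variation distance between the samples is thus at most $1/2$.

Finally, let $q$ be any prediction, and let $t$ be the value of $F(q\mid x)$ under $P_0$. The two calibration errors sum to
\[
|t-\tau|+|t+D(u^*)t(1-t)-\tau|\ge\max\big\{|t-\tau|,\ D(u^*)t(1-t)\big\}\ge c(\tau)D(u^*).
\]
Le Cam's two-point argument gives $\mathcal M_n(x)\ge c(\tau)D(u^*)/4$. By \eqref{eq:Blow} and the monotonicity of $V$,
\[
D(u^*)=c_0B(r+a/L)\ge c_0\,n^{-(1+\varepsilon)V(r)} ,
\]
which completes the proof.\qed

\end{document}
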